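# The Price of Periodicity in Robust Inventory Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A periodic-affine policy resets inventory to a fixed level at the start of each subperiod and then responds only to that subperiod's demand. We determine how much this loss of memory can cost relative to an affine policy that uses the entire history. We consider a single station with backlogging and zero lead time, an arbitrary demand polytope for each subperiod, and the worst-case cost of mismatch between supply and demand. Reset levels are optimized jointly and may be negative. Let $\eta$ be the ratio of holding cost to penalty cost. For $\eta\le1$, the worst cost ratio between the best periodic-affine policy and the best affine policy is exactly $2+\eta$. For $\eta>1$ it is exactly $1+2\sqrt\eta$, provided the end-of-horizon charges for stock and backlog are within a factor $\eta$ of each other. The bound $2+\eta$ also holds, and is sharp for every $\eta$, against policies whose intercepts are arbitrary functions of earlier subperiods. If negative reset levels are forbidden, the ratio is unbounded. For $m$ jointly uncertain products with dedicated sources, the worst ratio lies between $m+1$ and $m+1+m\eta$.

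## 1. Introduction

Retailers often plan in cycles. Stock is brought to a target at the start of a week or a month, orders react to sales during the cycle, and the next cycle starts afresh. Bandi, Han, and Nohadani (2019) gave such plans a robust formulation, called *periodic-affine* (PA) policies, and applied it to a pharmacy retailer. For a fixed cycle length, the number of PA parameters is linear in the horizon. For an affine policy it is quadratic.

Their optimality results assume that the largest leftover of each subperiod lies below the level desired for the next one. This can fail, for example when demand declines. A PA policy must then reset to at least the largest *possible* leftover, even when the actual leftover is small. An affine policy has no such obligation. For this case Bandi et al. give a bound that is evaluated separately for each instance.

We ask how large the ratio between the optimal PA cost and the optimal affine cost can be over all instances. We call its supremum the *price of periodicity*. Since a loss can occur at every reset, it is not evident that this price is finite.

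The results are as follows. All concern uncertainty sets that are products over subperiods, with zero lead times and constant cost rates.

- *Guarantees*: For a single station, the price is at most $2+\eta$, where $\eta=c_H/c_P$. For $\eta>1$ this improves to $1+2\sqrt\eta$ under a condition on terminal charges. Reset levels may be negative, and no assumption on leftovers is needed.
- *Sharpness*: The constants $2+\eta$ for $\eta\le1$ and $1+2\sqrt\eta$ for $\eta>1$ are best possible. This is so even with subperiods of equal length and uncertainty sets with at most four vertices.
- *Algorithms*: One linear program attains the guarantees. It has polynomial size when subperiods have bounded length.
- *Extensions*: No constant exists if negative reset levels are forbidden. For $m$ products with dedicated sources, the price tends to $m+1$ as $\eta\to0$.

### 1.1. Literature review

Ben-Tal et al. (2004) introduced affine policies to adjustable robust optimization. Bertsimas et al. (2010) proved that they are optimal for one-dimensional systems with interval uncertainty. Iancu et al. (2013) extended this result using lattice structure. Bertsimas and Goyal (2012), El Housni and Goyal (2021), and Thomä et al. (2022) bounded the loss of affine or piecewise affine policies relative to fully adaptive ones. In our question, the affine policy is the benchmark.

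Lu and Sturt (2022) proved that several robust inventory problems, mainly with box uncertainty, have sparse optimal affine policies. Their sparsity pattern depends on the instance. We fix the pattern in advance, allow arbitrary polytopes within subperiods, and bound the resulting loss.

The closest work is Bandi et al. (2019), whose model we use. Their Proposition 5 equates the PA and affine values under the leftover condition above (their Assumption 1), and their Theorem 2 is the instance-dependent bound. The condition resembles the one under which Veinott (1965) showed that myopic policies are optimal. We know of no earlier instance-independent guarantee for PA policies without it.

**Notation.** Vectors are bold, $y^+=\max(y,0)$, and $y^-=\max(-y,0)$. All measures have finite support, and $\langle B,g\rangle$ is the integral of $g$ with respect to $B$. The proofs are in the Appendix.

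## 2. Model

### 2.1. Single-station formulation

Times $0=t_0<\dots<t_N=T$ divide the horizon into subperiods $I_j=\{t_{j-1}+1,\dots,t_j\}$. We say that period $t_{j-1}+1$ *opens* $I_j$. The demand vector $\mathbf d_j=(d_t)_{t\in I_j}$ lies in a nonempty polytope $\mathcal U^j\subset\mathbb R_+^{I_j}$, and $\mathcal U=\mathcal U^1\times\dots\times\mathcal U^N$.

The order $s_t\ge0$ is placed and received before $d_t$ is observed. Demand is served as far as stock permits, and the rest is backlogged. The net inventory is

$$y_t=y_{t-1}+s_t-d_t,\qquad y_0=0 .$$

For holding and penalty costs $c_H,c_P>0$, let $\ell(y)=c_Hy^++c_Py^-$ and $\eta=c_H/c_P$. We evaluate a policy $\pi$ by

$$J(\pi)=\sup_{\mathbf d\in\mathcal U}\Big[\sum_{t=1}^T\ell(y_t)+\psi(y_T)+\sum_{j=1}^Nf_j(\mathbf d_j)\Big].\tag{1}$$

Here $\psi(y)=\psi_+y^++\psi_-y^-$, with $\psi_\pm\ge0$, is a terminal charge. Each $f_j$ is affine and nonnegative on $\mathcal U^j$.

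To relate (1) to profit, let $c_S\geq 0$ be the unit purchase cost and $r\ge c_S$ the unit revenue. Total purchases are $\sum_td_t+y_T$, and total sales are $\sum_td_t-y_T^-$. With $\psi_+=c_S$ and $\psi_-=r-c_S$, we obtain

$$\text{profit}=(r-c_S)\sum_td_t-\sum_t\ell(y_t)-\psi(y_T).\tag{2}$$

For $f=0$, $J$ is therefore the worst-case *mismatch cost*, which is the profit lost relative to perfect foresight. If instead $f_j$ is $r-c_S$ times the gap between the largest and the realized total demand in $I_j$, then $J(\pi)=\overline V-V(\pi)$. Here $V(\pi)$ is the worst-case profit and $\overline V=(r-c_S)\max_{\mathcal U}\sum_td_t$.

### 2.2. Policies

Every policy must place nonnegative orders for all $\mathbf d\in\mathcal U$.

**Definition 1 (Fixed-slope and affine policies).** A *fixed-slope* (FS) policy orders

$$s_t=w_t(\mathbf d_1,\dots,\mathbf d_{j-1})+\sum_{\tau\in I_j,\ \tau<t}W_{\tau,t}\,d_\tau,\qquad t\in I_j .$$

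The slopes $W_{\tau,t}$ are constants, and the intercepts $w_t$ are arbitrary functions. The policy is *affine* if every $w_t$ is affine.

**Definition 2 (Periodic-affine policy).** An FS policy is *periodic-affine* if $s_t=w^{(j)}-y_{t-1}$ whenever $t$ opens $I_j$, for a constant *reset level* $w^{(j)}\in\mathbb R$, and all other intercepts are constant.

Under a PA policy, the inventories in $I_j$ depend only on $\mathbf d_j$. The opening orders are nonnegative exactly when

$$w^{(1)}\ge0,\qquad w^{(j+1)}\ge\max_{\mathbf d_j\in\mathcal U^j}y_{t_j}(\mathbf d_j)\quad(j<N).\tag{3}$$

**Remark.** Bandi et al. impose (3) and also require every reset level to be nonnegative. Definition 2 drops this sign restriction. The difference arises only when a subperiod ends in backlog under every scenario. Section 4.1 treats the restricted class.

Every PA policy is affine. The optimal values of (1) over the three classes thus satisfy $J^*_{\rm FS}\le J^*_{\rm Aff}\le J^*_{\rm PA}$.

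## 3. The price of periodicity for single-station models

### 3.1. Performance guarantees

Our first result replaces all dependence on earlier subperiods by constants.

**Theorem 1.** *For every FS policy $\pi$, there is a PA policy $\bar\pi$ with the same slopes such that $J(\bar\pi)\le(2+\eta)J(\pi)$. Hence*

$$J^*_{\rm PA}\le(2+\eta)J^*_{\rm FS}\le(2+\eta)J^*_{\rm Aff}.$$

In each subperiod, a PA policy pays both for the most expensive scenario and for the scenario with the largest leftover. An adversary facing $\pi$ can play only one of them. The proof builds a randomized adversary that divides weight $2+\eta$ among demand histories, and divides it anew in every subperiod. Weight $1$ collects the current cost. Weight $1$ carries the largest leftover forward. The remaining weight $\eta$ uses the backlog penalty to charge $\pi$ for treating these two groups differently.

When holding is more expensive than backlogging, affine intercepts permit a smaller constant.

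**Theorem 2.** *Let $\eta\ge1$. For every affine policy $\pi$, there is a PA policy $\bar\pi$ with the same slopes such that $J(\bar\pi)\le(2+2\sqrt\eta)J(\pi)$. If*

$$\psi_+\le\eta\psi_-\quad\text{and}\quad\psi_-\le\eta\psi_+,\tag{4}$$

*then $J(\bar\pi)\le(1+2\sqrt\eta)J(\pi)$.*

Condition (4) includes the case of no terminal charge.

The profit can be zero or negative, so we state its guarantee additively. Let $R^*_{\rm Aff}$ be the least worst-case mismatch cost of an affine policy. By (2), the worst-case profit of every policy is at most $(r-c_S)\min_{\mathcal U}\sum_td_t$. It falls short of this value by at most the policy's worst-case mismatch cost. Theorem 1 then gives the following.

**Corollary 1.** *The optimal worst-case profits satisfy $0\le V^*_{\rm Aff}-V^*_{\rm PA}\le(2+\eta)R^*_{\rm Aff}$.*

### 3.2. Optimality of the guarantees

Define

$$K(\eta)=\begin{cases}2+\eta,&\eta\le1,\\ 1+2\sqrt\eta,&\eta\ge1.\end{cases}$$

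**Theorem 3.** *Fix $c_H$, $c_P$, and $\psi$, and let $f=0$. Over all horizons, partitions, and polytopes,*

$$\sup\frac{J^*_{\rm PA}}{J^*_{\rm FS}}=2+\eta,\qquad \sup\frac{J^*_{\rm PA}}{J^*_{\rm Aff}}\ge K(\eta).$$

*The second supremum equals $K(\eta)$ if $\eta\le1$ or if (4) holds. The lower bounds need only subperiods of equal length and simplices with at most four vertices, with $\mathcal U^2=\dots=\mathcal U^N$.*

In these instances, a good PA policy must reset to about one unit in every subperiod after the first. The competing policy keeps an exponentially smoothed record of how often demand has drained its stock, and lowers its target accordingly.

### 3.3. Computing the policy

The guarantees concern the best PA policy. Algorithm 1 of Bandi et al. optimizes one subperiod at a time and need not find it.

Consider the following robust version of an example of Levi et al. (2007) against myopic policies. Take $r=c_S$, subperiods of length one, $d_1\in[0,1]$, and no later demand. The algorithm chooses $w^{(1)}=c_P/(c_H+c_P)$. By (3), it then pays at least $(T-1)c_Hw^{(1)}$. Setting all reset levels to zero costs only $c_P$.

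Joint optimization removes this difficulty.

**Proposition 1.** *Suppose that every subperiod has at most $L$ periods and that the sets $\mathcal U^j$ are given by linear inequalities. An optimal PA policy can be obtained from a linear program of size polynomial in $T$, $2^L$, and the input size.*

For $L=O(\log T)$, this yields in polynomial time a policy within a factor $2+\eta$ of the best affine policy.

## 4. Extensions

### 4.1. Nonnegative reset levels

Call a policy *clearing* if $y_{t-1}+s_t\ge0$ in every opening period and every scenario. The clearing PA policies are those with nonnegative reset levels, as in Bandi et al.

**Proposition 2.**

*(i) If $\pi$ is clearing, the policy $\bar\pi$ in Theorems 1 and 2 can be chosen clearing. The factor $2+\eta$ between clearing PA policies and clearing FS policies is sharp.*

*(ii) For any fixed $c_H,c_P,\psi$ and $f=0$, the ratio of the best clearing PA cost to $J^*_{\rm PA}$ is unbounded, even with subperiods of length three. The same therefore holds for its ratio to $J^*_{\rm Aff}$.*

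Thus the constants survive when the sign restriction applies to both policies. The restriction itself can cost an unbounded factor.

### 4.2. Multi-product models

Now consider $m$ products, each with its own source and with common rates $c_H$ and $c_P$. The polytope $\mathcal U^j$ describes their joint demand in $I_j$. Orders for a product may depend on the past demands of all products. The terms $\ell$ and $\psi$ in (1) are summed over products, and a PA policy has a reset level for each product.

**Theorem 4.** *Every such instance satisfies $J^*_{\rm PA}\le(m+1+m\eta)J^*_{\rm FS}$. For any fixed $c_H,c_P,\psi$ and $f=0$,*

$$m+1\le\sup\frac{J^*_{\rm PA}}{J^*_{\rm Aff}}\le m+1+m\eta .$$

The price grows with $m$ because each product is reset to its own largest leftover, even when these leftovers cannot occur together.

## 5. Discussion: Insights and Implications

The table lists the exact single-station constants. For $\eta>1$, the first row assumes (4).

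| $c_H/c_P$ | 0.01 | 0.1 | 1 | 4 | 100 |
|---|---|---|---|---|---|
| Against affine policies | 2.01 | 2.1 | 3 | 5 | 21 |
| Against FS policies | 2.01 | 2.1 | 3 | 6 | 102 |

**High penalties.** In the regime that motivates pharmacy applications, forgetting earlier subperiods costs at most a factor slightly above two. This holds for every horizon and partition. Allowing the competitor nonlinear intercepts does not raise the worst ratio when $c_P\ge c_H$.

**Longer subperiods.** The subperiods in Theorem 3 have length $\sqrt T$. Making resets rare therefore does not by itself bring the ratio close to one.

**Worst-case and typical instances.** Bandi et al. observed very small gaps on random instances with budget sets. Our lower bounds use polytopes in which early demand is informative about later demand. We do not claim that the constants are sharp for budget sets or for a fixed subperiod length.

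## 6. Conclusions

We determined the price of periodicity for a single station with product uncertainty and reset levels of either sign. It is $2+\eta$ for $\eta\le1$, and $1+2\sqrt\eta$ for $\eta>1$ under (4). For $m$ products with dedicated sources, we located it within an additive $m\eta$. The exact multi-product constant remains open. So does the price in networks where one source serves several sinks.

# Appendix

## A. Proof of Theorem 1

For $t\in I_j$, let $\varphi_t(y,\mathbf d_j)$ equal $\ell(y)$, plus $f_j(\mathbf d_j)$ if $t=t_j$, plus $\psi(y)$ if $t=T$. We use only three properties:

- $\varphi_t$ is jointly convex and piecewise linear;
- $\varphi_t(y,\mathbf d_j)\ge\ell(y)$ for $\mathbf d_j\in\mathcal U^j$;
- if $j<N$, the slopes of $\varphi_t$ in $y$ are at most $c_H$.

**Step 1: PA policies with the slopes of $\pi$.** Let $\mathbf H_j=(\mathbf d_1,\dots,\mathbf d_{j-1})$ denote the history. For $t\in I_j$, the inventory $y_t$ under $\pi$ is a function of $\mathbf H_j$ plus an affine function of $\mathbf d_j$. Choose $\mathbf d_j^\circ\in\mathcal U^j$ to maximize this affine function for $t=t_j$. We can then write

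$$y_t=P_t(\mathbf H_j)+g_t(\mathbf d_j),\qquad g_t(\mathbf d^\circ_j)=0,\qquad g_{t_j}\le0\ \text{ on }\mathcal U^j,$$

with $g_t$ affine.

If $t$ opens $I_j$, then $g_t=d_t^\circ-d_t$, and we put $h_t=d_t^\circ$. Otherwise put $h_t=\min_{\mathcal U^j}(g_t-g_{t-1}+d_t)$. Since $s_t=y_t-y_{t-1}+d_t\ge0$, we have $P_1\ge-h_1$ and, for every history,

$$\begin{aligned}P_t(\mathbf H_j)-P_{t-1}(\mathbf H_j)&\ge-h_t&&\text{if }t-1,t\in I_j,\\ P_t(\mathbf H_j,\mathbf d_j^\circ)-P_{t-1}(\mathbf H_j)&\ge-h_t&&\text{if }t=t_j+1\le T.\end{aligned}\tag{5}$$

Conversely, suppose that $\mathbf v\in\mathbb R^T$ satisfies

$$v_t-v_{t-1}\ge-h_t\quad(1\le t\le T),\qquad v_0=0.\tag{6}$$

Then $v_t+g_t(\mathbf d_j)$ is the inventory of a PA policy with the slopes of $\pi$. If $t$ opens $I_j$, its reset level is $v_t+d_t^\circ$. This is at least $v_{t-1}$, the largest preceding leftover, so (3) holds. The other orders are nonnegative by the definition of $h_t$. The cost of this policy is

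$$\Phi(\mathbf v)=\sum_j\max_{\mathbf d_j\in\mathcal U^j}\sum_{t\in I_j}\varphi_t\big(v_t+g_t(\mathbf d_j),\mathbf d_j\big).$$

By convexity, each maximum may be restricted to the vertices of $\mathcal U^j$.

**Step 2: Optimal intercepts.** By (5), the *frozen* choice $v_t=P_t(\mathbf d^\circ_1,\dots,\mathbf d^\circ_{j-1})$ satisfies (6). The function $\Phi$ is nonnegative, convex, and piecewise linear. It therefore has a minimizer $\mathbf v$ subject to (6). Let $\bar\pi$ be the corresponding policy.

The optimality conditions provide the following:

- probability measures $\mu_j$ on the vertices that attain the $j$th maximum;
- subgradients $\alpha_t(\mathbf d_j)$ of $\varphi_t(\cdot,\mathbf d_j)$ at $v_t+g_t(\mathbf d_j)$;
- multipliers $\lambda_t\ge0$, with $\lambda_{T+1}=0$.

They satisfy

$$a_t:=\langle\mu_j,\alpha_t\rangle=\lambda_t-\lambda_{t+1},\qquad\lambda_t(v_t-v_{t-1}+h_t)=0 .$$

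Let $\Phi_t$ be the mean of $\varphi_t(v_t+g_t(\mathbf d_j),\mathbf d_j)$ under $\mu_j$. Then $\sum_t\Phi_t=J(\bar\pi)$.

Put $\Delta_t=P_t-v_t$ and $\Delta_0=0$. Complementary slackness and (5) give

$$\lambda_t>0\ \Longrightarrow\ \Delta_t\ge\Delta_{t-1}.\tag{7}$$

For $t=t_j+1$, the function $\Delta_t$ in (7) is evaluated at $(\mathbf H_j,\mathbf d_j^\circ)$.

**Step 3: A randomized adversary.** We recursively construct measures

$$M_j=B_j+(1+\eta)R_j$$

on the histories $\mathbf H_j$, where $B_j$ and $R_j$ are probability measures. Both start as the unit mass on the empty history.

Fix $j<N$, and write $B=B_j$ and $R=R_j$. For $t_{j-1}<t\le t_j+1$, let

$$\underline\lambda_t=\min\{\lambda_\tau:t_{j-1}<\tau\le t\}.$$

For $t\in I_j$, put $b_t=\underline\lambda_t-\underline\lambda_{t+1}$. Since $\lambda_{t+1}=\lambda_t-a_t\ge\underline\lambda_t-c_H$, we have $0\le b_t\le c_H$. Consequently,

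$$\ell(y)\ge b_ty\quad\text{and}\quad\eta\,\ell(y)\ge-b_ty\qquad\text{for all }y.\tag{8}$$

Let $\kappa=\underline\lambda_{t_j+1}/\lambda_{t_j+1}\in[0,1]$, with $\kappa=1$ if the denominator is zero. Define

$$\omega=\frac1{2-\kappa},\qquad A=(1-\omega)B+\omega R,\qquad\bar A=\omega B+(1-\omega)R .$$

Because $(1-\kappa)\omega=1-\omega$, we have $\bar A=\kappa B+(1-\kappa)A$.

Let $\delta$ be the unit mass at $\mathbf d_j^\circ$, and set

$$B_{j+1}=\bar A\otimes\delta,\qquad(1+\eta)R_{j+1}=A\otimes\mu_j+\eta R\otimes\delta .$$

Since $A+\bar A=B+R$, the marginal of $M_{j+1}$ on $\mathbf H_j$ is $M_j$. Moreover,

$$M_{j+1}\ge A\otimes\mu_j+\omega B\otimes\delta+\eta\omega R\otimes\delta .$$

Let $C_t=\varphi_t(y_t,\mathbf d_j)\ge0$ be the cost of $\pi$ in period $t\in I_j$. By the subgradient inequality, its integral against $A\otimes\mu_j$ is at least $\Phi_t+a_t\langle A,\Delta_t\rangle$. On the other two terms, $y_t=P_t$. By (8), they contribute at least

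$$b_t\omega\langle B-R,P_t\rangle=b_t\langle B-A,\Delta_t\rangle ,$$

where we used that $B-A=\omega(B-R)$ has total mass zero. Hence

$$\langle M_{j+1},C_t\rangle\ge\Phi_t+\big\langle a_tA+b_t(B-A),\,\Delta_t\big\rangle.\tag{9}$$

For $j=N$, define $\underline\lambda_t$, $b_t$, and $\kappa$ in the same way, but set $A=\bar A=B=B_N$ and $M_{N+1}=M_N\otimes\mu_N$. Then $M_{N+1}\ge A\otimes\mu_N$ and $B-A=0$. So (9) follows from the subgradient inequality alone, and needs no bound on the slopes of $\psi$.

**Step 4: Summation.** Within subperiod $j$, define

$$\Lambda_t=\underline\lambda_tB+(\lambda_t-\underline\lambda_t)A,\qquad t_{j-1}<t\le t_j+1 .$$

This is a nonnegative measure of mass $\lambda_t$. It equals $\lambda_tB$ in the opening period and $\lambda_t\bar A$ at $t=t_j+1$. Also, $\Lambda_t-\Lambda_{t+1}=a_tA+b_t(B-A)$.

Summing the last term of (9) by parts over $I_j$ gives

$$\lambda_{t_{j-1}+1}\langle B_j,\Delta_{t_{j-1}+1}\rangle+\sum_{t=t_{j-1}+2}^{t_j}\langle\Lambda_t,\Delta_t-\Delta_{t-1}\rangle-\lambda_{t_j+1}\langle\bar A,\Delta_{t_j}\rangle .$$

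The middle sum is nonnegative by (7). Since $B_{j+1}=\bar A\otimes\delta$, (7) also shows that the last term for $j$ plus the first term for $j+1$ is nonnegative. The first term for $j=1$ is $\lambda_1\Delta_1\ge0$, and the last term for $j=N$ is zero.

The measure $M_{N+1}$ is supported on $\mathcal U$, has mass $2+\eta$, and has each $M_{j+1}$ as a marginal. Therefore

$$(2+\eta)J(\pi)\ge\sum_t\langle M_{N+1},C_t\rangle\ge\sum_t\Phi_t=J(\bar\pi).\qquad\square$$

## B. Proof of Theorem 2

Use Step 1 of Appendix A, and now let $\bar\pi$ be the policy given by the frozen choice of $\mathbf v$. Let $\hat{\mathbf d}$ be a worst-case demand path for $\bar\pi$. For $t\in I_j$, put

$$G_t=g_t(\hat{\mathbf d}_j),\qquad\hat P_t=P_t(\hat{\mathbf d}_1,\dots,\hat{\mathbf d}_{j-1}).$$

Set $\rho=\sqrt\eta\ge1$, $q=1/(1+\rho)$, and $\bar P_t=(1-q)v_t+q\hat P_t$.

We test $\pi$ on three paths. On $\mathbf d^\circ$ its inventory is $v_t$. On $\hat{\mathbf d}$ its inventory is $\hat P_t+G_t$. The third path is random: independently for each $j$, it uses $\hat{\mathbf d}_j$ with probability $q$ and $\mathbf d^\circ_j$ otherwise. Since $P_t$ is affine, its mean on this path is $\bar P_t$. Jensen's inequality gives

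$$\mathbb E\,\ell(y_t)\ge q\,\ell(\bar P_t+G_t)+(1-q)\,\ell(\bar P_t).$$

Using $(1+\rho)\bar P_t=\rho v_t+\hat P_t$, one checks that

$$(1+\rho^2)(v_t+G_t)=(1+\rho)v_t+\rho(1+\rho)(\bar P_t+G_t)+(1+\rho)(-\bar P_t)+(\rho-1)(-\hat P_t-G_t).$$

The function $\ell$ is sublinear and satisfies $\ell(-y)\le\rho^2\ell(y)$. Thus

$$(1+\rho^2)\ell(v_t+G_t)\le(1+\rho)\ell(v_t)+\rho(1+\rho)^2\,\mathbb E\,\ell(y_t)+\rho^2(\rho-1)\ell(\hat P_t+G_t).\tag{10}$$

Under (4), the same argument proves (10) for $\psi$ at $t=T$. Since $f_j\ge0$ and $\rho(1+\rho)\ge1+\rho^2$, we also have

$$(1+\rho^2)f_j(\hat{\mathbf d}_j)\le\rho(1+\rho)^2\,\mathbb Ef_j .$$

The three coefficients on the right of (10) sum to $(1+\rho^2)(1+2\rho)$. Adding the inequalities gives $J(\bar\pi)\le(1+2\rho)J(\pi)$.

Without (4), the argument bounds every term of $J(\bar\pi)$ except $\psi(v_T+G_T)$. This is the terminal charge of $\pi$ on the path $(\mathbf d^\circ_1,\dots,\mathbf d^\circ_{N-1},\hat{\mathbf d}_N)$, so it is at most $J(\pi)$. $\square$

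## C. Proof of Theorem 3

The upper bounds are Theorems 1 and 2. We prove the lower bounds.

In a subperiod of length at least three, let $(a,\sigma,b)$ denote demand $a$ in the first period, $\sigma$ in the next-to-last period, $b$ in the last period, and zero elsewhere. For $\gamma\in(0,1)$ and $a,\beta\ge0$, let

$$\mathcal T(a,\beta)=\operatorname{conv}\{(a,0,0),\ (a,\gamma,0),\ (a,1,\beta/\gamma)\}.$$

**Lemma 1.** *If $j<N$ and $\mathcal U^j\supseteq\mathcal T(a,\beta)$, then every PA policy of cost $J$ satisfies*

$$w^{(j+1)}\ge(1-\gamma)w^{(j)}+\beta-a-\gamma J/c_P .$$

*Proof.* On $\mathcal T(a,\beta)$, the total ordered in $I_j$ after the opening period is an affine function $S(\sigma)$, and $S(0)\ge0$. The final backlog at the third vertex is at most $J/c_P$, so

$$S(1)\ge a+1+\beta/\gamma-w^{(j)}-J/c_P.$$

Also $S(\gamma)\ge\gamma S(1)$. Applying (3) at the second vertex gives $w^{(j+1)}\ge w^{(j)}+S(\gamma)-a-\gamma$. Combine these inequalities and drop the term $\gamma a\geq 0$. $\square$

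**Lemma 2.** *Let $\theta\in(0,1)$. Let $Y:[0,1]\to\mathbb R$ be nonincreasing and $c$-Lipschitz, with $Y(0)=1$. Suppose that*

$$F(q):=q\,\ell(Y(q))+(1-q)\,\ell(Y(q)-1+\theta)\le\theta c_H\qquad\text{for all }q\in[0,1].\tag{11}$$

*Then $\sup J^*_{\rm PA}/J^*_{\rm FS}\ge1/\theta$. If $Y$ is affine, then also $\sup J^*_{\rm PA}/J^*_{\rm Aff}\ge1/\theta$.*

*Proof.* Take $N$ subperiods of length $N$, with $N$ large, and let $\gamma=N^{-4}$. Put $\beta_1=1$ and $\mathcal U^1=\mathcal T(0,1)$. For $j\ge2$, put $\beta_j=1-\theta$ and

$$\mathcal U^j=\operatorname{conv}\big(\mathcal T(1-\theta,1-\theta)\cup\{(0,0,1)\}\big).$$

*The cost of a PA policy.* Starting from $w^{(1)}\ge0$, Lemma 1 and induction give

$$w^{(j)}\ge1-(j-1)\gamma(1+J/c_P)\qquad(j\ge2).$$

Under the demand $(0,0,1)$, the inventory is at least $w^{(j)}$ for the first $N-1$ periods of $I_j$. Hence

$$J\ge c_H(N-1)^2\big[1-N\gamma(1+J/c_P)\big].$$

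Since $N^3\gamma\to0$, it follows that $J^*_{\rm PA}\ge(1-o(1))c_HN^2$.

*The competing policy.* For $j\ge2$ and $\mathbf d_j=(a,\sigma,b)$, let $z_j=1-a/(1-\theta)\in[0,1]$. With $\varepsilon=N^{-1/2}$, define

$$q_2=0,\qquad q_{j+1}=(1-\varepsilon)q_j+\varepsilon z_j .$$

The policy orders up to $Y(q_j)$ in the opening period of each $I_j$ with $j\ge2$. It orders $\beta_j\sigma/\gamma$ in the last period of every $I_j$. It places no other orders. This is an FS policy, and it is affine if $Y$ is.

We check that the opening orders are nonnegative. At the vertices of $\mathcal U^1$, the leftover is $0$, $1-\gamma$, or $-1$. It is therefore at most $Y(0)=1$.

For $j\ge2$, the leftover minus $Y(q_j)$ is affine in $\mathbf d_j$. At the four vertices it equals

$$-(1-\theta),\qquad-\gamma,\qquad-(2-\theta),\qquad-1,$$

while $z_j$ equals $0,0,0,1$. The leftover is thus at most $Y(q_j)-z_j$. Once $c\varepsilon\le1$, we have

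$$Y(q_{j+1})\ge Y(q_j)-c\varepsilon z_j\ge Y(q_j)-z_j ,$$

as required.

*Its cost.* All inventories are bounded independently of $N$. The last two periods of all subperiods, together with the terminal charge, therefore cost $O(N)$. The other periods of $I_1$ cost nothing.

In each of the first $N-2$ periods of $I_j$, $j\ge2$, the inventory is $Y(q_j)-(1-z_j)(1-\theta)$. By convexity, its cost is at most

$$F(q_j)+(z_j-q_j)D(q_j),\qquad\text{where } D(q)=\ell(Y(q))-\ell(Y(q)-1+\theta).$$

Let $Q$ be an antiderivative of the Lipschitz function $D$. Then

$$Q(q_{j+1})-Q(q_j)=\varepsilon(z_j-q_j)D(q_j)+O(\varepsilon^2).$$

Telescoping gives $\sum_j(z_j-q_j)D(q_j)=O(1/\varepsilon+N\varepsilon)=O(\sqrt N)$, uniformly over demand paths. By (11), the policy costs at most $\theta c_HN^2+O(N^{3/2})$. Letting $N\to\infty$ proves the lemma. $\square$

It remains to choose $\theta$ and $Y$. For $Y(q)=1-cq$, there are three cases.

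**(a)** If $cq\le\theta$, then $F(q)/c_H=\theta+q(1-\theta-c)$. This is at most $\theta$ when $c\ge1-\theta$.

**(b)** If $\theta\le cq\le1$, then

$$\eta\big(\theta-F(q)/c_H\big)=c(1+\eta)q^2-(\eta+c+\theta)q+\theta(1+\eta).$$

This is nonnegative when $(\eta+c+\theta)^2\le4c\theta(1+\eta)^2$.

**(c)** If $cq\ge1$, then $F(q)/c_H=[q(c-1+\theta)-\theta]/\eta$. This is at most $\theta$ when $1-\theta\le c\le1+\eta\theta$.

First take

$$\theta=\frac1{2+\eta},\qquad c=(1+\eta)^2\theta=\eta+\theta .$$

The condition in (a) holds because $1-\theta=(1+\eta)\theta$. The condition in (b) holds with equality, since both sides equal $4c^2$. The condition in (c) holds when $\eta\le1$. This gives the ratio $2+\eta$ against affine policies for $\eta\le1$.

For arbitrary $\eta$, keep these constants and use $Y(q)=(1-cq)^+$. Cases (a) and (b) are unchanged. For $cq\ge1$, we have $F(q)=c_P(1-q)(1-\theta)\le F(1/c)\le\theta c_H$. This gives the ratio $2+\eta$ against FS policies.

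Finally, let $\rho=\sqrt\eta$ and take

$$\theta=\frac1{1+2\rho},\qquad c=(1+\rho)^2\theta=1+\eta\theta .$$

The conditions in (a) and (c) hold. Since $\eta+c+\theta=(1+\eta)(1+\theta)=2(1+\eta)(1+\rho)\theta$, the condition in (b) holds with equality. This gives the ratio $1+2\sqrt\eta$ against affine policies. $\square$

## D. Proof of Proposition 1

For $t\in I_j$, the inventory $y_t$ of a PA policy is affine in $\mathbf d_j$. Its coefficients are affine in the policy parameters. Minimize $\sum_j\zeta_j$ subject to (3), nonnegativity of the remaining orders, and

$$\zeta_j\ge\sum_{t\in I_j}\varphi_t(y_t,\mathbf d_j)\qquad\text{for all }\mathbf d_j\in\mathcal U^j .$$

Each $\varphi_t$ is a maximum of two affine functions. Enumerating these pieces, as in Gorissen and den Hertog (2013), replaces the last constraint by $2^{|I_j|}$ robust linear constraints. By linear programming duality, each robust linear constraint over $\mathcal U^j$ is equivalent to a linear system of polynomial size. $\square$

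## E. Proof of Proposition 2

(i) The reset levels of the frozen policy are the opening levels of $\pi$ along $\mathbf d^\circ$. They are nonnegative, which settles the claim for Theorem 2.

For Theorem 1, add the penalty $\Gamma(y+d_t)^-$ to $\varphi_t$ in each opening period. The three properties in Appendix A still hold, and the cost of $\pi$ is unchanged. The function $\Phi$ gains the terms $\Gamma(v_t+d_t^\circ)^-$.

Minimizing the original $\Phi$ subject to (6) and $v_t+d_t^\circ\ge0$ in opening periods is a bounded linear program, and the frozen choice is feasible for it. Take $\Gamma$ larger than the multipliers of the added constraints in an optimal dual solution. Then every minimizer of the penalized problem satisfies those constraints, and Appendix A yields a clearing policy.

Sharpness follows from Appendix C, because the policy with $Y(q)=(1-cq)^+$ is clearing.

(ii) Take $N\ge3$ subperiods of length three and $\gamma=N^{-2}$. Let $\mathcal U^1=\{(0,0,1)\}$, $\mathcal U^2=\mathcal T(0,1)$, and $\mathcal U^j=\{\mathbf 0\}$ for $j\ge3$.

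Consider the PA policy with reset levels $0,-1,0,\dots,0$ whose only other order is $\sigma/\gamma$ in the last period of $I_2$. Its leftover after $I_1$ is $-1$. Its leftovers after $I_2$ are $-1$, $-\gamma$, and $-2$ at the three vertices. The policy is therefore feasible, and it costs at most $6c_P$.

If instead $w^{(2)}\ge0$, Lemma 1 gives $w^{(3)}\ge1-\gamma J/c_P$. No later demand removes this stock, so

$$J\ge3(N-2)c_H(1-\gamma J/c_P).$$

Hence $J\to\infty$ as $N\to\infty$. $\square$

## F. Proof of Theorem 4

**Upper bound.** Include $f_j$ in the cost of product 1. Apply Step 1 of Appendix A to each product $i$, with its own leftover-maximizing scenario in each $\mathcal U^j$. Minimize the total PA cost jointly over the vectors $\mathbf v^1,\dots,\mathbf v^m$.

Step 2 now gives a common measure $\mu_j$ for each subperiod. It also gives quantities $a^i_t,\lambda^i_t,\Delta^i_t,\Phi^i_t$ for each product, and these satisfy (7). We replace Step 3 by a construction of measures

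$$M_j=\sum_{i=1}^mB^i+(1+m\eta)R,$$

where $B^1,\dots,B^m,R$ are probability measures on the histories $\mathbf H_j$.

Fix $j<N$. Define $b^i_t$ and $\kappa_i$ from $\lambda^i$ as before. Let $\delta_i$ be the unit mass at the leftover-maximizing scenario of product $i$. Put

$$k_i=1-\kappa_i,\qquad Z=1+\sum_ik_i+(m-1)\eta,\qquad x_i=\frac{k_i}Z,\qquad x_0=\frac{1+(m-1)\eta}Z,$$

and

$$A=x_0R+\sum_ix_iB^i,\qquad\bar A^i=\kappa_iB^i+k_iA,\qquad E^i=A-x_iB^i .$$

Choose probability measures $\nu_1,\dots,\nu_m$ such that

$$(1-x_i)\nu_i=\kappa_i\delta_i+x_i\sum_lk_l\delta_l+\eta x_i\sum_{l\ne i}\nu_l .\tag{12}$$

The right side has mass $\kappa_i+x_i(Z-1)=1-x_i>0$. Thus (12) defines a continuous map from the set of $m$-tuples of mixtures of $\delta_1,\dots,\delta_m$ to itself. Brouwer's theorem gives a solution.

Now set

$$M_{j+1}=A\otimes\mu_j+\sum_l\bar A^l\otimes\delta_l+\eta\sum_lE^l\otimes\nu_l+\eta(1-x_0)R\otimes\delta_1 .$$

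In its marginal on $\mathbf H_j$, the coefficient of $B^i$ is $\kappa_i+Zx_i=1$. The coefficient of $R$ is $x_0(Z+\eta)+\eta(1-x_0)=1+m\eta$. The marginal is therefore $M_j$. The next $B^i$ is $\bar A^i\otimes\delta_i$, and the remaining terms form the next $(1+m\eta)R$.

Fix a product $i$. By (12), the terms involving $B^i$ in the two sums add up to $(1-x_i)B^i\otimes\nu_i$. The expression for $E^i$ contains no term in $B^i$. Hence

$$M_{j+1}\ge A\otimes\mu_j+(1-x_i)B^i\otimes\nu_i+\eta E^i\otimes\nu_i .$$

Apply the subgradient inequality on the first term and (8) on the other two. The measure $(1-x_i)B^i-E^i=B^i-A$ has total mass zero, so the contributions of $v^i_t$ and $g^i_t$ on these two terms cancel. This proves (9) for product $i$, with $B=B^i$.

For $j=N$, set $M_{N+1}=M_N\otimes\mu_N$, and use $A=\bar A^i=B^i$ for product $i$. Step 4 then applies to each product without change. Summing over products gives $J(\bar\pi)\le(m+1+m\eta)J(\pi)$.

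**Lower bound.** Take a subperiod of two periods, followed by a subperiod of $n$ periods without demand. Let $n$ be large and $\gamma=1/(\eta n)$. Write $(\sigma,\mathbf b)$ when every product has demand $\sigma$ in period 1 and product $i$ has demand $b_i$ in period 2. Let $\mathcal U^1$ be the simplex with vertices

$$(0,\mathbf 0),\qquad(\gamma,\mathbf 1-\mathbf e_i)\quad(i=1,\dots,m),\qquad(1,\mathbf 1/\gamma),$$

where $\mathbf 1$ is the all-ones vector and $\mathbf e_i$ is the $i$th unit vector.

Under a PA policy, let $u_i$ be the backlog of product $i$ after period 2 at the last vertex. Repeat the computation of Lemma 1 with $u_i$ in place of $J/c_P$, using the vertex $(\gamma,\mathbf 1-\mathbf e_i)$. It shows that the second reset level of product $i$ is at least $1-\gamma u_i$. The cost at the last vertex is therefore at least

$$\sum_i\big[c_Pu_i+nc_H(1-\gamma u_i)\big]=mnc_H .$$

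For the affine policy, let $\xi=m/(m+1)$. Order nothing in period 1, and order $\xi\sigma/\gamma$ of each product in period 2. In period 3, raise product $i$ to $\xi$ times the barycentric coordinate of the realized demand with respect to the vertex $(\gamma,\mathbf 1-\mathbf e_i)$. Place no further orders.

All orders are affine. They are nonnegative at the vertices, and hence on $\mathcal U^1$. The cost is convex in demand, so it suffices to evaluate it at the vertices:

- at the origin it is zero;
- at each vertex $(\gamma,\mathbf 1-\mathbf e_i)$ it is $\xi nc_H+O(1)$;
- at the last vertex it is $mc_P(1-\xi)/\gamma+O(1)=\xi nc_H+O(1)$.

Letting $n\to\infty$ shows that the supremum of the ratio is at least $m/\xi=m+1$. $\square$
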